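# Optimal Model Selection Aggregation by Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

In model selection aggregation, one must predict nearly as well as the best of $M$ given functions. The optimal excess risk is of order $(\log M+\log(1/\delta))/n$. We ask whether this rate can be reached by running mirror descent on the unregularized empirical risk of a mixture and stopping early. The answer depends on the initialization.

If the mirror map on the simplex and the starting point use no information about the inputs, the worst-case excess risk for $M\ge n$ is at least of order $\sqrt{(\log M)/n}$. This holds for every mirror map, step-size sequence, stopping rule and averaging scheme. If the starting point may depend on the unlabeled inputs, or only on their distribution, then exponentiated gradient descent attains the optimal rate. An average of two iterates suffices, as does a single iterate chosen by an explicit stopping rule. The upper bounds hold for arbitrary priors, in localized form. A sampling variant has the same guarantee, uses two posterior draws, and is differentially private.

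## 1 Introduction

We observe $n$ independent pairs $(x_i,y_i)$ from an unknown distribution $P$ on $\mathcal X\times[-1,1]$, and we are given a dictionary $f_1,\dots,f_M:\mathcal X\to[-1,1]$. The risk and the empirical risk of a function $f$ are
$$R(f)=\mathbb E(f(X)-Y)^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .$$
*Model selection aggregation* asks for an estimator $\hat f$ such that, for every $P$, with probability at least $1-\delta$,
$$R(\hat f)\le\min_jR(f_j)+C\,\frac{\log M+\log(1/\delta)}{n}. \tag{1}$$
The rate $(\log M)/n$ cannot be improved [18]. An estimator satisfying (1) is called *deviation-optimal*.

Many natural procedures are not deviation-optimal. They include every rule that selects one element of the dictionary, empirical risk minimization over the convex hull [10], exponential weights [11], and progressive mixtures [1]. The procedures known to succeed were designed for the purpose. Examples are the star estimator [1], $Q$-aggregation [6, 12], and sequential methods with modified losses [19, 22].

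A simpler way to fit a mixture is to run a gradient method on its empirical risk and stop before convergence. Early-stopped mirror descent is known to match the guarantees of explicit regularization over many convex classes [20, 21]. A finite dictionary is not convex, however, and its convex hull is statistically much larger than the dictionary. For large dictionaries, the available bounds for early-stopped exponentiated gradient descent decay as $n^{-1/2}$ [17]. To our knowledge, it was open whether early-stopped mirror descent can achieve (1).

We show that it cannot if its geometry is chosen without regard to the inputs, whatever that geometry is. We also show that it can once the starting point is allowed to depend on the $M$ distances from the dictionary elements to one of them.

### 1.1 Background

We write $P$ and $P_n$ for population and sample averages. We put $\langle f,g\rangle_n=P_n(fg)$, $\|f\|_n^2=P_nf^2$ and $\|f\|_P^2=Pf^2$, so that $R_n(f)=\|f-y\|_n^2$.

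**Mixtures and priors.** We allow any jointly measurable dictionary $(f_\theta)_{\theta\in\Theta}$ of $[-1,1]$-valued functions, with a prior $\pi$. For a probability measure $\rho$ on $\Theta$, let $f_\rho=\int f_\theta\,d\rho$ and $R_n(\rho)=R_n(f_\rho)$. Define
$$V(\rho)=\int\|f_\theta-f_\rho\|_n^2\,d\rho,\qquad L(\rho)=\int R_n(f_\theta)\,d\rho=R_n(\rho)+V(\rho).$$
Statements involving relative entropy concern measures with $\mathrm{KL}(\rho\|\pi)<\infty$. For a bounded function $h$ and $\rho_h\propto e^{-h}\pi$, we have the Gibbs identity
$$\int h\,d\rho+\mathrm{KL}(\rho\|\pi)=\mathrm{KL}(\rho\|\rho_h)-\log\int e^{-h}d\pi. \tag{2}$$

**The localized benchmark.** Fix an inverse temperature $\beta>0$ and let
$$\gamma(d\theta)\propto e^{-\beta R(f_\theta)/2}\,\pi(d\theta),\qquad R_\gamma=\int R(f_\theta)\,d\gamma .$$
By (2),
$$R_\gamma\le\inf_\nu\Big\{\int R(f_\theta)\,d\nu+\frac2\beta\mathrm{KL}(\nu\|\pi)\Big\}. \tag{3}$$
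Bounds in terms of $R_\gamma$ are called *localized* [3, 15]. They imply the usual PAC-Bayesian oracle inequalities. For the uniform prior, (3) gives $R_\gamma\le\min_jR(f_j)+2(\log M)/\beta$.

**Mirror descent.** The gradient of $R_n$ at $\rho$ is the function $\nabla R_n(\rho)(\theta)=2\langle f_\theta,f_\rho-y\rangle_n$. On the simplex $\mathcal S_M$, mirror descent with potential $\psi$ and step sizes $\eta_t>0$ is
$$w_t\in\arg\min_{w\in\mathcal S_M}\Big\{\psi(w)+\sum_{s<t}\eta_s\langle\nabla R_n(w_s),w\rangle\Big\}. \tag{4}$$
Here $\psi$ is typically the Bregman divergence of a mirror map from the starting point $w_0$. This dual averaging form agrees with the usual recursion whenever the iterates stay in the relative interior. Taking $\psi=\mathrm{KL}(\cdot\|\rho_0)$ gives exponentiated gradient descent [9], which makes sense on any $\Theta$:
$$\rho_{t+1}(d\theta)\propto\exp\big(-\eta_t\nabla R_n(\rho_t)(\theta)\big)\,\rho_t(d\theta). \tag{5}$$
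We write $g_t=f_{\rho_t}$.

**The offset condition.** An estimator satisfies the offset condition against $f$ if $R_n(\hat f)-R_n(f)+c\|\hat f-f\|_n^2$ is small [13]. Vaškevičius, Kanade and Rebeschini [20] showed that early-stopped mirror descent satisfies it. They inserted the following identity, which follows by expanding squares, into the potential-based convergence proof.

**Lemma 1** ([20, Lemma 1]). *For all $\rho$ and $\nu$,*
$$\langle\nabla R_n(\rho),\rho-\nu\rangle=R_n(\rho)-R_n(\nu)+\|f_\rho-f_\nu\|_n^2 .$$

## 2 Summary of Techniques and Main Results

The offset condition alone does not give (1), since the empirical risk minimizer over the convex hull satisfies it. Confining the iterates to a Bregman ball does not help either. From the uniform starting point, the ball around the $j$-th vertex is $\{w:w_j\ge1/M\}$, which contains a barely shrunken copy of the simplex.

We need an offset that also charges the spread of the weights. Define
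$$D(\rho)=\iint\|f_\theta-f_{\theta'}\|_n^2\,d\rho(\theta)\,d\gamma(\theta')=V(\rho)+V(\gamma)+\|f_\rho-f_\gamma\|_n^2,\qquad K(\rho)=\frac{\mathrm{KL}(\rho\|\gamma)}{\beta}.$$
The functional $D$ is linear in $\rho$, and $K$ is convex.

**Definition 1.** A measure $\rho$ satisfies the *mixture offset condition* with parameters $(c,\varepsilon)$ if
$$R_n(\rho)-L(\gamma)+c\big(D(\rho)+K(\rho)\big)\le\varepsilon .$$

The difficulty is that $\nabla R_n(\rho)(\theta)$ is linear in $f_\theta$, whereas $V(\rho)$ involves the squared norms $\|f_\theta\|_n^2$. We supply these norms through the starting point. For an *anchor* $q\in\mathbb R^n$, which may depend on the sample, let
$$\rho_0(d\theta)\propto\exp\big(-\beta\|f_\theta-q\|_n^2\big)\,\pi(d\theta),\qquad \xi=g_0-q,\qquad \eta_0=\beta. \tag{6}$$
Section 4.1 shows how to make $\xi$ negligible without using the labels.

**Lemma 2.** *Let $\Omega(\rho)=L(\rho)+\frac2\beta\mathrm{KL}(\rho\|\pi)+4\langle f_\rho,\xi\rangle_n$. Under (5) and (6), for every $\rho$,*
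$$\frac2\beta\mathrm{KL}(\rho\|\rho_1)=(L+\Omega)(\rho)-(L+\Omega)(\rho_1). \tag{7}$$

*Proof.* Up to a term independent of $\theta$,
$$\|f_\theta-q\|_n^2+2\langle f_\theta,g_0-y\rangle_n=R_n(f_\theta)+2\langle f_\theta,\xi\rangle_n .$$
Hence $\rho_1\propto\exp\big(-\beta R_n(f_\theta)-2\beta\langle f_\theta,\xi\rangle_n\big)\pi$. Apply (2) at $\rho$ and at $\rho_1$, and subtract. ∎

When $\xi=0$, the first iterate is exactly the exponential weights posterior. The Bregman divergence from it contains $V(\rho)$, through $L$. The later steps produce the remaining term $\|f_\rho-f_\gamma\|_n^2$ by Lemma 1.

**Summary of contributions:**

1. With a constant step size, a fixed average of the first two iterates is deviation-optimal (Theorem 1). So is a single iterate, selected by a rule that needs no held-out data (Theorem 2).
2. No potential chosen independently of the inputs improves on the rate $\sqrt{(\log M)/n}$ for $M\ge n$, even if an oracle picks the step sizes and the stopping time (Theorem 3).
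3. Knowledge of the input distribution removes this obstruction (Corollary 2). The two iterates can also be replaced by two random draws (Theorem 4).

### 2.1 Comparison with Related Work

**Early stopping.** We use Lemma 1 and its discrete-time consequence, Lemma 5, from [20]. The stopping time in that paper depends on the unknown comparator. Ours is observable, because we take the first iterate as the reference point. Kanade, Rebeschini and Vaškevičius [8] treat aggregation and early stopping as separate applications of the offset condition. Paik, Zhou, Telgarsky and Tibshirani [17] obtain $n^{-1/2}$ bounds for early-stopped exponentiated gradient descent against relative entropy balls. Theorem 3 shows that, with an input-independent start, this exponent persists even against the best single element.

**Aggregation.** The guarantee we obtain is of the same form as the localized bound proved for $Q$-aggregation by Mourtada, Vaškevičius and Zhivotovskiy [15]. When $\xi=0$, $Q$-aggregation with an entropic penalty minimizes $R_n(\rho)+\mathrm{KL}(\rho\|\rho_1)/\beta$. It is therefore the explicitly regularized counterpart of our iterates. Theorem 1 replaces this optimization over measures by a closed formula. Exponential weights alone were recently shown to be optimal in expectation [7], but they are not optimal in deviation [11].

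Two-stage aggregates that begin with an empirical risk minimizer appear in [1, 6, 8]. The two-step greedy estimator of Dai, Rigollet and Zhang [6], analyzed for finite dictionaries with fixed design, is the closest relative of Theorems 1 and 4. We are not aware of an earlier two-stage aggregate with a localized bound for general priors. Our second step refits the labels with the residuals added back, as in Bregman iteration [16]. Our concentration arguments are standard PAC-Bayesian ones, with Catoni's localization [3].

**Lower bounds.** Lecué and Mendelson [10] proved that empirical risk minimization over the convex hull is suboptimal. That estimator is covered by the case $\psi\equiv0$ of Theorem 3.

## 3 Main Results

### 3.1 Optimal Aggregation from a Label-Free Starting Point

We begin with the simplest form of the result. No attempt is made to optimize constants.

**Theorem 1.** *Let $0<\beta\le n/18432$. Run (5) from (6) with $\eta_1=\beta$, and let $\hat f=\frac56g_1+\frac16g_2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
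$$R(\hat f)\le R_\gamma+\frac{3\log(2/\delta)}{\beta}+384\,\|\xi\|_n^2 . \tag{8}$$

The probabilistic part of the proof is contained in two lemmas. The second part of the first is a single-draw bound of the kind found in [2, 3].

**Lemma 3.** *Let $Z_\vartheta(x,y)$ be bounded and jointly measurable, and let $\lambda>0$ satisfy $\lambda Z_\vartheta\le1/2$. Let $\mu$ be a fixed probability measure on the index set, let $u>0$, and put*
$$H(\vartheta)=\lambda n\big(PZ_\vartheta-P_nZ_\vartheta-\lambda P_nZ_\vartheta^2\big).$$

*(i) With probability at least $1-e^{-u}$, we have $\int H\,d\nu\le\mathrm{KL}(\nu\|\mu)+u$ for all $\nu$.*

*(ii) Let $\nu\ll\mu$ depend on the sample and on auxiliary randomness, and draw $\vartheta\sim\nu$. With probability at least $1-e^{-u}$, we have $H(\vartheta)\le\log\frac{d\nu}{d\mu}(\vartheta)+u$.*

*Proof.* We have $e^{x-x^2}\le1+x$ for $x\ge-1/2$ [4]. Thus
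$$Pe^{-\lambda Z_\vartheta-\lambda^2Z_\vartheta^2}\le1-\lambda PZ_\vartheta\le e^{-\lambda PZ_\vartheta},$$
and independence gives $\mathbb E\int e^Hd\mu\le1$. Part (i) follows from Markov's inequality and (2). For (ii), note that $\mathbb E\big[e^{H(\vartheta)}/\frac{d\nu}{d\mu}(\vartheta)\big]\le\mathbb E\int e^Hd\mu\le1$, and apply Markov's inequality. ∎

**Lemma 4.** *Let $0<c\le1/24$ and $\beta\le c^2n/32$. Put $u=\log(2/\delta)$ and $\zeta=u/\beta+192\|\xi\|_n^2$. With probability at least $1-\delta$, for all $\rho$,*
$$\Omega(\rho)-\Omega(\gamma)\ge K(\rho)-\tfrac1{24}D(\rho)-\zeta, \tag{9}$$
$$R(f_\rho)-R_\gamma\le R_n(\rho)-L(\gamma)+c\big(D(\rho)+K(\rho)\big)+u/\beta . \tag{10}$$

*Proof.* For (9), take $Z=(f_\theta-y)^2-(f_{\theta'}-y)^2$. Then $Z\le4$ and $Z^2\le16(f_\theta-f_{\theta'})^2$. Apply Lemma 3(i) with $\lambda=\beta/n\le1/768$, $\mu=\gamma\otimes\gamma$ and $\nu=\rho\otimes\gamma$. This gives
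$$\int(P-P_n)Z\,d\nu\le\tfrac1{48}D(\rho)+K(\rho)+u/\beta .$$
By the definition of $\gamma$,
$$\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(\gamma\|\pi)=\mathrm{KL}(\rho\|\gamma)-\frac\beta2\int PZ\,d\nu .$$
Consequently,
$$\Omega(\rho)-\Omega(\gamma)=2K(\rho)-\int(P-P_n)Z\,d\nu+4\langle f_\rho-f_\gamma,\xi\rangle_n . \tag{11}$$
The last term is at least $-\frac1{48}D(\rho)-192\|\xi\|_n^2$, which proves (9).

For (10), take
$$Z=(f_\theta-y)(f_{\theta'}-y)-(f_{\theta''}-y)^2=(f_\theta-f_{\theta''})(f_{\theta'}-y)+(f_{\theta'}-f_{\theta''})(f_{\theta''}-y).$$
Then $Z\le4$ and $Z^2\le8(f_\theta-f_{\theta''})^2+8(f_{\theta'}-f_{\theta''})^2$. Apply Lemma 3(i) with $\lambda=c/16$, $\mu=\gamma^{\otimes3}$ and $\nu=\rho\otimes\rho\otimes\gamma$. This gives
$$R(f_\rho)-R_\gamma\le R_n(\rho)-L(\gamma)+cD(\rho)+\frac{16}{cn}\big(2\,\mathrm{KL}(\rho\|\gamma)+u\big).$$
Since $32/(cn)\le c/\beta$, we obtain (10). A union bound completes the proof. ∎

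By (10), the bound (8) follows once the output satisfies the mixture offset condition with parameters $(c,2\zeta)$. We deduce that condition deterministically from (7) and (9). Throughout, we abbreviate
$$e_t=R_n(\rho_t)-R_n(\gamma),\qquad\omega_t=\Omega(\rho_t)-\Omega(\gamma),\qquad d_t=\|g_t-g_1\|_n^2,\qquad r=\|g_1-f_\gamma\|_n^2 .$$
We also write $V_t,D_t,K_t$ for the values of $V,D,K$ at $\rho_t$, and $V_\gamma=V(\gamma)$.

*Proof of Theorem 1.* Work on the event of Lemma 4 with $c=1/24$. By (7), $\rho_1$ minimizes $L+\Omega$. Comparing it with $\gamma$ gives
$$e_1+V_1-V_\gamma+\omega_1\le0 . \tag{12}$$
The measure $\rho_2$ minimizes $\frac2\beta\mathrm{KL}(\rho\|\rho_1)+2\langle\nabla R_n(\rho_1),\rho\rangle$. By (7) and Lemma 1, this objective equals
$$(L+\Omega)(\rho)+2R_n(\rho)-2\|f_\rho-g_1\|_n^2$$
up to a constant. Comparing $\rho_2$ with $\gamma$ gives
$$3e_2+V_2-V_\gamma+\omega_2-2d_2+2r\le0 . \tag{13}$$

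Let $\hat\rho=\frac56\rho_1+\frac16\rho_2$. Then $R_n(\hat\rho)-R_n(\gamma)=\frac56e_1+\frac16e_2-\frac5{36}d_2$. Adding $\frac56$ of (12) to $\frac1{18}$ of (13) yields
$$R_n(\hat\rho)-L(\gamma)+\Big[\frac{d_2}{36}+\frac{r+V_\gamma}{9}+\frac56V_1+\frac1{18}V_2\Big]+\frac56\omega_1+\frac1{18}\omega_2\le0 .$$
We have $D_1=V_1+V_\gamma+r$ and $D_2\le V_2+V_\gamma+2d_2+2r$. So the bracket is at least $D_1/12+D_2/72$, which is at least $D(\hat\rho)/12$. Therefore
$$R_n(\hat\rho)-L(\gamma)+\tfrac1{12}D(\hat\rho)+\tfrac56\omega_1+\tfrac1{18}\omega_2\le0 . \tag{14}$$
By (9) and the convexity of $K$,
$$\tfrac56\omega_1+\tfrac1{18}\omega_2\ge\tfrac13K(\hat\rho)-\tfrac1{24}D(\hat\rho)-\zeta .$$
Hence $\hat\rho$ satisfies the mixture offset condition with parameters $(1/24,\zeta)$. ∎

The next theorem removes the averaging. After the first step, it uses ordinary step sizes, under which the empirical risk decreases monotonically.

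**Theorem 2.** *Let $0<\beta\le n/320000$ and $m=\lceil2\beta\rceil$. Run (5) from (6) with $\eta_t=\eta=\beta/m$ for $t\ge1$, and let*
$$\tau=\min\Big\{t\ge m+1:\ \|g_t-g_1\|_n^2\le6\big(R_n(g_1)-R_n(g_t)\big)\Big\}.$$
*Then $\tau\le2m+1$ for every sample. For every $\delta\in(0,1)$, the estimator $\hat f=g_\tau$ satisfies (8) with probability at least $1-\delta$.*

The proof uses the entropic case of [20, Lemma 3]. We include the short argument, which applies to general $\Theta$.

**Lemma 5.** *If $\eta_t=\eta\le1/2$, then for every $\nu$,*
$$\mathrm{KL}(\nu\|\rho_t)-\mathrm{KL}(\nu\|\rho_{t+1})\ge\eta\big(R_n(\rho_{t+1})-R_n(\nu)+\|g_t-f_\nu\|_n^2\big). \tag{15}$$
*Moreover, $R_n(\rho_t)-R_n(\rho_{t+1})\ge\|g_{t+1}-g_t\|_n^2$.*

*Proof.* By (5), the left side of (15) equals $\mathrm{KL}(\rho_{t+1}\|\rho_t)+\eta\langle\nabla R_n(\rho_t),\rho_{t+1}-\nu\rangle$. Two applications of Lemma 1 show that the inner product equals
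$$R_n(\rho_{t+1})-R_n(\nu)+\|g_t-f_\nu\|_n^2-\|g_{t+1}-g_t\|_n^2 .$$
Pinsker's inequality gives $\mathrm{KL}(\rho\|\rho')\ge\frac12\|f_\rho-f_{\rho'}\|_n^2$, and (15) follows. For the second claim, take $\nu=\rho_t$ and use Pinsker's inequality again. ∎

*Proof of Theorem 2.* Let $\Delta_t=R_n(\rho_1)-R_n(\rho_t)$ for $t\ge1$. By Lemma 5, this sequence is nonnegative and nondecreasing.

*Step 1: the rule stops.* Summing (15) with $\nu=\rho_1$ gives, for every $T\ge1$,
$$\sum_{t=1}^Td_t\le\sum_{t=1}^T\Delta_{t+1}. \tag{16}$$
For $T=2m$, the right side is at most $2\sum_{t=m+1}^{2m}\Delta_{t+1}$. So some $t\in\{m+1,\dots,2m\}$ has $d_t\le2\Delta_{t+1}$. By Lemma 5, $\|g_{t+1}-g_t\|_n^2\le\Delta_{t+1}$, and hence $d_{t+1}\le6\Delta_{t+1}$. This proves $\tau\le2m+1$.

From now on, work on the event of Lemma 4 with $c=1/100$. Put
$$\Delta=\Delta_\tau,\qquad s=\frac2\beta\mathrm{KL}(\gamma\|\rho_1),\qquad N=L(\gamma)-R_n(\rho_\tau).$$
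By (7), $s=V_\gamma-e_1-V_1-\omega_1$, and so $N=s+\Delta+V_1+\omega_1$. Define
$$W=N+\tfrac1{24}D_1+\zeta=s+\Delta+V_1+\big(\omega_1+\tfrac1{24}D_1+\zeta\big).$$
By (9), all four summands on the right are nonnegative. The last one is also at least $\omega_1$.

*Step 2: the first iterate is close to the comparator.* Sum (15) with $\nu=\gamma$ over $t=1,\dots,m$. Since $\eta m=\beta$ and $\tau\ge m+1$,
$$\frac1m\sum_{t=1}^m\|g_t-f_\gamma\|_n^2\le\frac s2-e_1+\Delta .$$
Average the inequality $r\le2\|g_t-f_\gamma\|_n^2+2d_t$ over the same range and use (16). This gives $r\le s-2e_1+4\Delta$. Substituting $-e_1=s+V_1+\omega_1-V_\gamma$, we obtain
$$D_1=V_1+V_\gamma+r\le3s+4\Delta+3V_1+2\omega_1\le4W .$$
It follows that $W\le N+W/6+\zeta$, that is,
$$W\le\tfrac65(N+\zeta). \tag{17}$$

*Step 3: the weights have not spread far.* By (5) and Lemma 1,
$$\mathrm{KL}(\rho_\tau\|\rho_1)+\mathrm{KL}(\rho_1\|\rho_\tau)=\eta\sum_{t=1}^{\tau-1}\langle\nabla R_n(\rho_t),\rho_1-\rho_\tau\rangle=\eta\sum_{t=1}^{\tau-1}\big(\Delta+\|g_t-g_\tau\|_n^2-d_t\big).$$
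Each summand is at most $\Delta+2d_\tau+d_t\le13\Delta+d_t$. By (16) and $\eta(\tau-1)\le2\beta$, we get $\mathrm{KL}(\rho_\tau\|\rho_1)\le28\beta\Delta$.

Identity (7) now gives $-\Delta+V_\tau-V_1+\omega_\tau-\omega_1\le56\Delta$. Hence $V_\tau+\omega_\tau\le57W$.

*Step 4: conclusion.* We have
$$D_\tau\le V_\tau+V_\gamma+2r+2d_\tau\le V_\tau+2D_1+12\Delta\le V_\tau+20W .$$
Thus $D_\tau+\omega_\tau\le77W$. By (9) and (17),
$$\tfrac{23}{24}D_\tau+K_\tau\le\tfrac{462}{5}(N+\zeta)+\zeta ,$$
and so $D_\tau+K_\tau\le100(N+2\zeta)$. This is the mixture offset condition with parameters $(1/100,2\zeta)$. ∎

### 3.2 No Input-Independent Potential Is Optimal

The map $\nabla R_n$ is affine. The sum of gradients in (4) is therefore a positive multiple of the gradient at an average of earlier iterates. It follows that every iterate after $w_0$ belongs to
$$\mathcal W_\psi=\bigcup_{h>0,\ v\in\mathcal S_M}\ \arg\min_{w\in\mathcal S_M}\big\{\psi(w)+h\langle\nabla R_n(v),w\rangle\big\},$$
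however the step sizes are chosen. The same holds in continuous time. We bound the risk from below on this whole set.

**Theorem 3.** *There are absolute constants $c_0,n_0>0$ with the following property. Let $n\ge n_0$ and $n\le M\le e^{c_0n}$, and let $f_j(x)=x_j$ on $\mathcal X=[-1,1]^M$. Let $w_0\in\mathcal S_M$, and let $\psi:\mathcal S_M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and not identically $+\infty$.*

*Then there are an index $j$ and a distribution $P$ with $\mathbb E[Y\mid X]=f_j(X)$ such that, with probability at least $1-1/M$,*
$$R(f_w)-R(f_j)\ge c_0\sqrt{\frac{\log M}{n}}\qquad\text{for all }w\in\mathrm{conv}\big(\mathcal W_\psi\cup\{w_0\}\big).$$

The potential need not be symmetric, and it may depend on $n$, $M$ and the dictionary. The rate is sharp, since a standard Rademacher bound shows that any minimizer of $R_n$ on $\mathcal S_M$ attains it.

Every such minimizer lies in $\mathcal W_\psi$ for $\psi\equiv0$. With a uniform prior, Lemma 5 shows that all limit points of the iterates in Theorem 2 are such minimizers. Stopping is therefore necessary in that theorem.

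The proof places the regression function at the vertex that $\psi$ makes most expensive to approach. Many cheaper vertices then correlate better with the noise. One complication is that the cheapest approaches to these vertices may all put weight on a few common coordinates. We neutralize those coordinates by setting them to zero.

*Proof.* Let $c_0=600^{-4}$, $b=1/200$, $\kappa=\sqrt{(\log M)/n}$ and $a=b\sqrt\kappa$. Then $3\sqrt\kappa\le b$ and $a\le b$.

*Step 1: the distribution.* For each $l$, let $w^l$ minimize $\psi$ on the compact set $\{w\in\mathcal S_M:w_l\ge1-b\}$. The minimum may be $+\infty$. Define
$$B=\Big\{i:\ \sum_{l=1}^Mw^l_i>\kappa M\ \text{ or }\ w_{0,i}>\tfrac12\Big\}.$$
Then $|B|\le1/\kappa+1\le\sqrt n+1$. Choose $j\notin B$ maximizing $\psi(w^j)$, and let $A$ be the complement of $B\cup\{j\}$. For large $n_0$ we have $|A|\ge M/2$.

Let $Y\in\{-1,1\}$ have mean $a$. Set $X_j=a$, set $X_i=0$ for $i\in B$, and set $X_l=b\sigma_l$ for $l\in A$. Here the $\sigma_l$ are independent uniform signs, independent of $Y$. Then $\mathbb E[Y\mid X]=f_j(X)$ and
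$$R(f_w)-R(f_j)\ge a^2(1-w_j)^2 . \tag{18}$$

*Step 2: a likely event.* For $l\in A$, let $z_l=\langle\sigma_l,y\rangle_n$. By Hoeffding's inequality, with probability at least $1-8M^{-5/2}$,
$$|z_l|,\quad|\langle\sigma_l,1\rangle_n|,\quad|\langle\sigma_l,\sigma_{l'}\rangle_n|,\quad|P_ny-a|\ \le\ 3\kappa\qquad\text{for all distinct }l,l'\in A. \tag{19}$$

The $z_l$ are independent, and each is an average of $n$ independent uniform signs. Put $\lambda=\kappa/2$ and $U=e^{\lambda nz_l}$. Then
$$\frac{\mathbb EU^2}{(\mathbb EU)^2}=(1+\tanh^2\lambda)^n\le M^{1/4}.$$
By the Paley–Zygmund inequality, $U\ge\mathbb EU/2$ with probability at least $M^{-1/4}/4$. Since $\log\cosh\lambda\ge\lambda^2/3$, this event implies $z_l\ge\lambda/3-(\log2)/(n\lambda)$, which is at least $\kappa/8$ for large $M$. Hence
$$p:=\mathbb P(z_l\ge\kappa/8)\ge M^{-1/4}/4 .$$

Let $G=\{l\in A:z_l\ge\kappa/8\}$. For $i\in A$, the quantity $\sum_{l\in G}w_i^l$ is a sum of independent $[0,1]$-valued variables, with mean at most $p\kappa M$. Since $n\le M$, we have $p\kappa M\ge M^{1/4}/4$. Chernoff's bounds give
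$$|G|\ge pM/4,\qquad\max_{i\in A}\sum_{l\in G}w_i^l\le2p\kappa M, \tag{20}$$
except with probability $e^{-pM/16}+Me^{-p\kappa M/3}$. For large $n_0$, (19) and (20) hold together with probability at least $1-1/M$. We work on this event.

*Step 3: comparing gradients.* Fix any $v\in\mathcal S_M$ and put $s_i=\langle f_i,y-f_v\rangle_n$, so that $\nabla R_n(v)=-2s$. We have $s_i=0$ for $i\in B$. By (19),
$$|s_l-bz_l+b^2v_l|\le3b^2\kappa\quad(l\in A),\qquad|s_j|\le a^2+6a\kappa\le3b^2\kappa .$$
Any $w$ with $w_j\ge1-b$ puts mass at most $b$ on $A$. It therefore satisfies $\langle s,w\rangle\le6b^2\kappa$.

Now let $\tilde w=|G|^{-1}\sum_{l\in G}w^l$. By (20), $\tilde w_i\le8\kappa$ for $i\in A$, so $\sum_{i\in A}v_i\tilde w_i\le8\kappa$. Each $w^l$ with $l\in G$ satisfies $\sum_{i\in A}w^l_iz_i\ge(1-b)\kappa/8-3b\kappa$. Hence
$$\langle s,\tilde w\rangle\ge b\Big(\frac{(1-b)\kappa}{8}-3b\kappa\Big)-8b^2\kappa-3b^2\kappa>6b^2\kappa ,$$
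because $(1-b)/8>20b$. So some $l\in G$ has $\langle s,w^l\rangle>6b^2\kappa$.

*Step 4: conclusion.* Suppose that $w$ minimizes $\psi-2h\langle s,\cdot\rangle$ for some $h>0$, and that $w_j\ge1-b$. Then $\psi(w)<\infty$, and the choice of $j$ gives
$$\psi(w^l)\le\psi(w^j)\le\psi(w).$$
By Step 3, $w^l$ has a strictly smaller objective value than $w$, which is a contradiction.

Thus $w_j<1-b$ on all of $\mathcal W_\psi$. The same holds at $w_0$, since $j\notin B$, and hence on the convex hull. By (18), the excess risk there is at least $a^2b^2=b^4\kappa\ge c_0\kappa$. ∎

## 4 Selected Applications of the Main Results

We first choose the anchor and recover (1). We then show that the starting point can be fixed before sampling if the input distribution is known. Finally, we remove the need to compute posterior means.

### 4.1 Deviation-Optimal Aggregation with a Prior

**Corollary 1.** *Let $\hat f$ be the estimator of Theorem 1 or Theorem 2, with the largest permitted $\beta$. There is an absolute constant $C$ such that the following hold.*

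*(i) Suppose the dictionary is countable and $f_1$ has the largest prior weight. With the anchor $q=f_1$, with probability at least $1-\delta$,*
$$R(\hat f)\le\inf_j\Big\{R(f_j)+C\,\frac{\log(1/\pi_j)+\log(2/\delta)}{n}\Big\}. \tag{21}$$

*(ii) For any dictionary and prior, there is an anchor computable from $x_1,\dots,x_n$ such that $R(\hat f)\le R_\gamma+C\log(2/\delta)/n$ with probability at least $1-\delta$.*

*Proof.* Let
$$F(q)=\min_\rho\Big\{\int\|f_\theta-q\|_n^2\,d\rho+\frac1\beta\mathrm{KL}(\rho\|\pi)\Big\}\ge0 .$$
By (2), the minimum is attained at $\rho_0$. Using $\rho_0$ as a candidate in the definition of $F(g_0)$ gives
$$0\le F(g_0)\le F(q)-\|\xi\|_n^2 . \tag{22}$$

For (i), (22) gives $\|\xi\|_n^2\le F(f_1)\le\log(1/\pi_1)/\beta$. This is at most $\log(1/\pi_j)/\beta$ for every $j$. Combine it with (8) and (3).

For (ii), start from $q=0$ and replace $q$ by $g_0$ as long as $\|\xi\|_n^2>1/\beta$. This is the mean shift iteration [5]. Since $F(0)\le1$, (22) shows that it ends after at most $\beta$ replacements. Then apply (8). ∎

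For a finite dictionary, the estimator of Theorem 1 with $q=f_1$ takes $O(nM)$ operations. This is the cost of reading the values $f_j(x_i)$.

### 4.2 A Known Input Distribution

The distribution in Theorem 3 is chosen after the potential. The next result shows that the conclusion is reversed if the potential is chosen after the law of $X$.

**Corollary 2.** *In Corollary 1(i), replace the starting point by the deterministic measure $\rho_0(j)\propto\pi_j\exp(-\beta\|f_j-f_1\|_P^2)$. Then (21) holds with probability at least $1-2\delta$, for a larger absolute constant $C$.*

*Proof.* Keep $q=f_1$ and $\xi=g_0-q$. Identity (7) holds after adding $2\int(P-P_n)(f_\theta-q)^2\,d\rho$ to $\Omega(\rho)$. Identity (11) then holds with
$$Z=(f_\theta-f_{\theta'})(4q-2y-f_\theta-f_{\theta'}).$$
Here $Z\le16$ and $Z^2\le64(f_\theta-f_{\theta'})^2$. Since $64\beta/n\le1/48$, the proof of (9) goes through. The proofs of Theorems 1 and 2 use $\Omega$ only through (7) and (9), so (8) remains valid.

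It remains to bound $\|\xi\|_n^2$. The function $\xi$ is deterministic with $|\xi|\le2$. The population version of (22) gives $\|\xi\|_P^2\le\log(1/\pi_1)/\beta$. Since $Pe^{\xi^2/4}\le e^{\|\xi\|_P^2/2}$, with probability at least $1-\delta$ we have
$$\|\xi\|_n^2\le2\|\xi\|_P^2+\frac{4\log(1/\delta)}{n}.$$
Substituting this into (8) and using (3) proves the claim. ∎

### 4.3 Aggregation from Two Posterior Draws

For a continuous prior, sampling may be easier than integration. Since $\nabla R_n$ is affine, its value at a point drawn from $\rho_1$ is an unbiased estimate of $\nabla R_n(\rho_1)$. The corresponding stochastic version of Theorem 1, with $\xi=0$, is
$$\theta_1\sim\rho_1\propto e^{-\beta\|f_\theta-y\|_n^2}\pi,\qquad\theta_2\sim\rho_2\propto e^{-\beta\|f_\theta-(2y-f_{\theta_1})\|_n^2}\pi,\qquad\hat f=\tfrac56f_{\theta_1}+\tfrac16f_{\theta_2}.$$
It calls the same sampler twice, with different labels.

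**Theorem 4.** *Let $0<\beta\le n/6912$. With probability at least $1-\delta$ over the sample and the draws,*
$$R(\hat f)\le R_\gamma+\frac{2\log(5/\delta)}{\beta}.$$
*Moreover, the pair $(\theta_1,\theta_2)$ is $(40\beta/n)$-differentially private.*

In particular, for $\epsilon\le1$ and a uniform prior, the choice $\beta=\epsilon n/6912$ gives an $\epsilon$-private aggregate with excess risk $O(\log(M/\delta)/(\epsilon n))$.

*Proof.* Let $u=\log(5/\delta)$. Define $e_t,d_2,r,D_t$ as before, with $\rho_t$ replaced by the point mass at $\theta_t$. Then $V_1=V_2=0$. Put $\hat D=\frac56D_1+\frac16D_2$ and
$$k_t=\frac1\beta\log\frac{d\rho_t}{d\gamma}(\theta_t),\qquad\omega_t=R_n(f_{\theta_t})+\frac2\beta\log\frac{d\rho_t}{d\pi}(\theta_t)-\Omega(\gamma).$$

For $\rho_h\propto e^{-h}\pi$, the function $h+\log(d\rho_h/d\pi)$ is constant. By (2), this constant is at most $\int h\,d\gamma+\mathrm{KL}(\gamma\|\pi)$. The measures $\rho_1$ and $\rho_2$ correspond to
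$$h=\beta R_n(f_\theta)\qquad\text{and}\qquad h=\beta\big(2R_n(f_\theta)-\|f_\theta-f_{\theta_1}\|_n^2\big).$$
The two resulting inequalities are (12) and (13). The algebra leading to (14) therefore gives
$$R_n(\hat f)-L(\gamma)+\tfrac1{12}\hat D+\tfrac56\omega_1+\tfrac1{18}\omega_2\le0 . \tag{23}$$

For $|f|\le1$, let $Z_f=(f-y)^2-\int(f_\theta-y)^2d\gamma$. Then $Z_f\le4$, and $P_nZ_f^2\le16\int\|f-f_\theta\|_n^2\,d\gamma$ by Jensen's inequality. As in (11),
$$\omega_t=2k_t-(P-P_n)Z_{f_{\theta_t}} .$$
Put $\bar k_t=k_t+u/\beta$. Each of the following five inequalities fails with probability at most $\delta/5$.

- For $t=1,2$, we have $\bar k_t\ge0$. This follows from $\mathbb Ee^{-\beta k_t}=1$ and Markov's inequality.
- For $t=1,2$, we have $\omega_t\ge\bar k_t-D_t/24-2u/\beta$. This is Lemma 3(ii) with $\mu=\gamma$ and $\lambda=\beta/n$.
- We have $R(\hat f)-R_\gamma\le R_n(\hat f)-L(\gamma)+\hat D/24+(384\beta/n)(\bar k_1+\bar k_2)$. This is Lemma 3(ii) with $\mu=\gamma\otimes\gamma$ and $\lambda=1/384$, since the joint log-density of $(\theta_1,\theta_2)$ is $\beta(k_1+k_2)$.

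The first four inequalities and (23) give
$$R_n(\hat f)-L(\gamma)+\tfrac1{24}\hat D+\tfrac1{18}(\bar k_1+\bar k_2)\le2u/\beta .$$
Since $384\beta/n\le1/18$, the fifth inequality gives the risk bound.

Finally, changing one observation changes the two exponents by at most $4\beta/n$ and $16\beta/n$. The draws are therefore exponential mechanisms [14] with privacy parameters $8\beta/n$ and $32\beta/n$. These parameters add under composition. ∎

## 5 Future Directions

Our results concern the squared loss with bounded data. The cancellation in Lemma 2 has an analogue for generalized linear losses, with the squared distance in (6) replaced by a Bregman divergence. It would be useful to know which curvature assumptions then give optimal rates.

Three questions about mirror descent remain. Theorem 3 treats iterates on the simplex, and we do not know whether it extends to all potentials on $\mathbb R^M$. Both upper bounds begin with a step of size proportional to $n$, and we do not know whether a label-free potential can be optimal in continuous time. Finally, we do not know whether the stopping rule in Theorem 2 can be replaced by a deterministic time.
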